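# The Exact Worst-Case Value of Generating Agentic AI Workflows Jointly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agentic AI systems are assembled from workflows that a generator proposes, usually one at a time. We ask how much a firm gains from a better search criterion, and how much from generating $s$ workflows jointly. We consider any finite menu of architectures whose payoff on a task is a bounded function of finitely many possible workflow outcomes, less additive compute cost. For every width $s$, we characterize the best worst-case guarantee of black-box search on the development tasks, up to an arbitrarily small additive error. Additive task prices attain it with a number of generator calls that depends on neither the number of tasks nor the size of the workflow class. Exceeding it requires a number of calls proportional to the size of the class, even if each call exactly maximizes an arbitrary function of $s$ workflows. For selectors with concave recovery, the guarantee is computed by small linear programs. For a Plackett–Luce selector of strength $\lambda\ge2$, in the worst case over costs and run sizes, the attainable share of optimal net value is $\Theta(\sqrt{s/\lambda})$ when $s\le\lambda$ and $1-\Theta(\lambda/s)$ when $s\ge\lambda$.

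**Key words:** agentic AI; workflow portfolios; joint generation; pricing oracle; selector strength; oracle complexity

## 1. Introduction

A firm that deploys several AI workflows on the same task cares about how they perform together. A workflow is useful if it succeeds where the others fail, and if the judge, vote or cascade that combines the outputs can exploit that success. The set of feasible workflows is too large to list, so the firm relies on a generator, such as a teacher model or an engineering team. The generator typically proposes one workflow at a time.

Abdolmaleki, Jasin and Wang (2026), henceforth AJW, model this process. Their firm attaches prices to development tasks, and the generator returns a workflow with high price-weighted accuracy net of cost. For Plackett–Luce and related concave selectors, they combine the ellipsoid method with a randomized rounding step that loses at most $1/e$ in net value. They prove no limit on what other search methods could achieve, and they leave approximation guarantees for voting and other nonconcave selectors as an extension.

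A firm that wants to do better has two natural options. It can replace prices with a richer criterion, such as exact marginal contribution or novelty. Or it can ask for several workflows designed together. The second option is costly, because the generator must then search over tuples. This leads to the question of this paper: *What is the best performance that any search procedure can guarantee when workflows are generated $s$ at a time, and what should it ask the generator for?*

**Related literature.** Tight approximation ratios are known for maximum coverage and concave coverage over explicit pools (Nemhauser et al. 1978, Feige 1998, Barman et al. 2021). Guarantees with a linear optimization oracle are known for payoffs that depend on coverage counts (Koutecký et al. 2017). To our knowledge, no earlier result determines the limit for general payoffs, arbitrary search criteria and every width. Section 2 gives details.

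**Our contributions.** The first contribution is an exact answer for every finite menu of architectures with finitely many workflow outcomes and additive costs. We define a curve $\Gamma_s$. A price-adjustment algorithm obtains $\Gamma_s(\mathrm{OPT})-\varepsilon$ with a number of calls that does not depend on the instance. Conversely, guaranteeing more than $\Gamma_s(v)+\varepsilon$ whenever $\mathrm{OPT}\ge v$ takes a number of calls proportional to the size of the class, whatever criteria those calls optimize (Theorem 1). The payoff need not be concave, monotone or symmetric.

The second contribution evaluates the curve in AJW's model. For nondecreasing concave recovery, $\Gamma_s$ is given by linear programs with hypergeometric coefficients, and polynomially many calls attain it at every width (Theorem 2 and Proposition 1). For a Plackett–Luce selector of strength $\lambda\ge2$, we determine up to constants how the guaranteed share of optimal net value depends on $s/\lambda$ (Theorem 3). To secure a fixed share for all costs and run sizes, width of order $\lambda$ is necessary and sufficient.

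The third contribution treats two nonconcave families without costs. Under majority voting among $K$ workflows, a perfect committee may exist while width $s$ guarantees accuracy at most $1/2+1/\sqrt{2(K-s+1)}$. For modules with nonnegative pairwise payoffs, the worst-case ratio is exactly a partition parameter of the interaction graph.

The main message is that, in the worst case, the criterion given to a black-box generator cannot improve on prices. The guarantee is set by how many workflows the generator designs together.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 gives the model. Section 4 states the characterization and the algorithm. Section 5 treats concave selectors, Section 6 treats voting and modular systems, and Section 7 concludes. Proofs are in the appendix.

## 2. Related Literature

***Generating and selecting complementary components.*** Hydra builds an algorithm portfolio by repeatedly searching for the solver with the largest marginal contribution (Xu et al. 2010). ADAS uses a meta-agent to propose workflows sequentially (Hu et al. 2024). Zhang et al. (2026) give an example in which accuracy and diversity criteria miss the best pair of language models. AJW is the closest work. We take from it the net-value objective, the recovery curves and the pricing interface of width one.

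***Coverage and implicit optimization.*** Barman et al. (2021) approximate concave coverage within the Poisson concavity ratio, and prove matching NP-hardness for sublinear rewards. Fahrbach et al. (2026) accelerate the relax-and-round approach. Koutecký et al. (2017) choose several members of a downward-closed family through a linear optimization oracle. They obtain a constant ratio for concave count-based payoffs and a logarithmic ratio for general count-based payoffs. Bruggmann and Zenklusen (2019) show that a linear optimization oracle does not suffice for submodular maximization. These works do not vary the number of members that the oracle optimizes jointly.

***Relaxation gaps as barriers.*** The idea that one relaxation can be optimal for a whole family of problems, because each gap example yields a hard instance, comes from Raghavendra (2008) and, for value oracles, Vondrák (2013). Our hard instances hide a correlated tuple among independent look-alikes, as do the partition systems of Feige (1998), Dobzinski et al. (2010) and Barman et al. (2021). Freund (1995) uses independent weak hypotheses to limit boosting. We add decoys for every small part of the hidden tuple and an exchangeability argument that covers arbitrary criteria. Our price update is Blackwell's (1956) approachability rule in the positive-part form of Hart and Mas-Colell (2000).

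## 3. Model

### 3.1 Deployment setting

**Architectures.** An *environment* consists of a finite outcome set $\Sigma$, a cost cap $c_{\max}\in[0,1]$ and a finite menu $\mathcal D$. Architecture $d\in\mathcal D$ has $k_d\in[K]=\{1,\dots,K\}$ slots and a payoff $u_d:\Sigma^{k_d}\to[0,1]$. The firm knows the environment. Let $v_{\max}$ be the largest value of any payoff.

**Workflows.** An *instance* has $n$ development tasks and a finite nonempty class $\mathcal G$. Workflow $g\in\mathcal G$ has a name, an outcome $o_{ig}\in\Sigma$ on each task $i$, and a cost $c_g\in[0,c_{\max}]$ measured in payoff units.

**Objective.** A *deployment* fills the slots of an architecture with workflows, with repetition allowed. Its net value is
$$
\Pi(d;g_1,\dots,g_{k_d})=\frac1n\sum_{i=1}^n u_d(o_{ig_1},\dots,o_{ig_{k_d}})-\sum_{\ell=1}^{k_d}c_{g_\ell}.
$$
Not deploying has value $0$. We write $\mathrm{OPT}$ for the best value.

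AJW's deterministic model is the *portfolio environment*. There, $\Sigma=\{0,1\}$ records correctness, and each run size $k\le K$ is an architecture with payoff $\psi_k(z_1+\dots+z_k)$. The recovery curve $\psi_k(r)$ is the probability that the selector returns a correct answer when $r$ of $k$ candidates are correct. Larger outcome sets can record how persuasive an answer is, which of finitely many labels it gives, or whether it passes a verifier. The model therefore also includes biased judges, plurality votes and cascades.

### 3.2 Generators of width $s$

Fix a *width* $s\in[K]$. Each call to the generator specifies a length $t\le s$ and returns a tuple in $\mathcal G^t$, together with its names, outcomes and costs. We compare two kinds of call.

**Pricing calls.** The firm supplies task prices $w_i:\Sigma^t\to[0,1]$ and cost prices $\omega_j\in[0,1]$. A call with tolerance $\delta$ returns any tuple that maximizes
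$$
\frac1n\sum_{i=1}^n w_i(o_{ig_1},\dots,o_{ig_t})-\sum_{j=1}^t\omega_jc_{g_j}\tag{1}
$$
to within $\delta$.

**Unrestricted calls.** The firm supplies an arbitrary real function of the names, complete outcome columns and costs of $t$ workflows. The call returns an exact maximizer over $\mathcal G^t$, with ties broken lexicographically by name. Such a call can find the best way to add or replace $s$ workflows in the current system. It can also maximize a diversity score or evaluate a named workflow.

A *procedure* makes calls adaptively, may randomize, and has unlimited computing power. It finally deploys workflows that were returned to it, or nothing. Since workflows can be requested by name, this last convention costs at most $K$ calls.

## 4. The Limit of Generation at a Given Width

### 4.1 Blueprints and the guarantee curve

We first describe a system by its statistics alone.

**Definition 1 (Blueprint).** A blueprint $B$ consists of an architecture $d$ with $k=k_d$ slots, a random task type $\theta$ with finite support, a distribution $\mu_\theta$ on $\Sigma^k$ for each type, and costs $c_1,\dots,c_k\in[0,c_{\max}]$. We call the indices $j\in[k]$ its *members*. With $Z\sim\mu_\theta$, its *face value* is
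$$V(B)=\mathbb E\,u_d(Z)-\sum_jc_j.$$

Suppose the firm can obtain copies of a blueprint that are independent given the task type, but can use at most $s$ members of each copy.

**Definition 2 (Plan).** A plan of width $s$ chooses an architecture $d'$ and assigns to each of its slots $\ell$ a copy $b_\ell\in[K]$ and a member $j_\ell\in[k]$. At most $s$ distinct members of each copy may be used. Its value is
$$
\mathbb E\,u_{d'}\big(Z^{b_1}_{j_1},Z^{b_2}_{j_2},\dots\big)-\sum_\ell c_{j_\ell},
$$
where $Z^1,\dots,Z^K$ are independent draws from $\mu_\theta$ given $\theta$. Let $R_s(B)$ be the maximum of $0$ and the values of all such plans.

The *guarantee curve* is
$$
\Gamma_s(v)=\inf\{R_s(B):V(B)\ge v\},\qquad 0<v\le v_{\max}.
$$
It depends only on the environment. It is nondecreasing in $s$, and $\Gamma_K(v)\ge v$.

For example, take two slots, a perfect selector and no costs. Let exactly one of the two members be correct, each with probability $1/2$. The face value is $1$. The best plan of width one uses two different copies and has value $3/4$.

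### 4.2 Prices match unrestricted search

Let $M=\max_d\binom{k_d}{\min\{s,k_d\}}$, so that $M\le K^s$.

**Theorem 1 (Exact value of width $s$).** *Fix an environment, a width $s$ and $\varepsilon\in(0,1)$.*

*(a) Algorithm 1 makes $O\big(|\mathcal D|\,sK^2M^2|\Sigma|^s/\varepsilon^2\big)$ pricing calls of width $s$, with tolerance $\delta=\varepsilon^2/(16K^2M|\Sigma|^s)$. On every instance with $\mathrm{OPT}>0$, its net value is at least*
$$\Gamma_s(\mathrm{OPT})-\varepsilon.$$

*(b) For every $v\in(0,v_{\max}]$ there is a constant $C$, depending only on the environment, $s$, $v$ and $\varepsilon$, with the following property. For every $T\ge2$ and every procedure that makes at most $T$ unrestricted calls of width $s$, there is an instance with $|\mathcal G|\le CT$, $n\le C\log T$ and $\mathrm{OPT}\ge v$ on which its expected net value is at most*
$$\Gamma_s(v)+\varepsilon.$$

With $|\mathcal G|$ unrestricted calls, the firm can read the whole class and find the optimum. The theorem therefore shows a plateau. A fixed number of pricing calls comes within $\varepsilon$ of $\Gamma_s$, and the guarantee then stays there until the search effort is proportional to that of enumeration. The plateau can be exponentially long in the number of tasks.

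Part (a) counts generator calls. For general payoffs, the computation between calls can be exponential in $K$.

### 4.3 A price-adjustment algorithm

Fix an architecture $d$ with $k$ slots. Let $t=\min\{s,k\}$, and let $\mathcal S$ be the family of $t$-subsets of $[k]$. We use vectors with a coordinate $(S,i,z)$ for each $S\in\mathcal S$, task $i$ and $z\in\Sigma^S$, and a coordinate $(S,j)$ for each $j\in S$. The inner product gives weight $1/n$ to coordinates of the first kind and weight $1$ to those of the second.

A *sample blueprint* is a blueprint for $d$ whose type is a uniformly random task. Its *demand* $\phi(B)$, and the *supply* $\chi(\mathbf g)$ of a collection $\mathbf g=(g^S)_{S\in\mathcal S}$ of tuples $g^S\in\mathcal G^S$, are
$$
\begin{aligned}
\phi_{S,i,z}&=\mu_i(Z_S=z), &\qquad \phi_{S,j}&=-c_j,\\
\chi_{S,i,z}&=\mathbf 1\{g^S\text{ has outcomes }z\text{ on task }i\}, & \chi_{S,j}&=-c_{g^S_j}.
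\end{aligned}
$$

**Algorithm 1 (Price adjustment).** Set $\eta=\varepsilon/(2K|\Sigma|^{s/2})$ and $T_0=\lceil 2M(s+2)/\eta^2\rceil$. For each architecture, start from $A_0=0$ and repeat for $\tau=1,\dots,T_0$:

1. Set $p_\tau=A_{\tau-1}^+/\tau$, where the positive part is taken coordinatewise.
2. For each $S\in\mathcal S$, make a pricing call with $w_i(z)=(p_\tau)_{S,i,z}$ and $\omega_j=(p_\tau)_{S,j}$. Let $\mathbf g_\tau$ collect the answers.
3. Let $B_\tau$ maximize $V(B)$ over the sample blueprints with $\langle p_\tau,\phi(B)\rangle\le\langle p_\tau,\chi(\mathbf g_\tau)\rangle+M\delta$.
4. Set $A_\tau=A_{\tau-1}+\phi(B_\tau)-\chi(\mathbf g_\tau)$.

Finally, return the best deployment of the workflows received, or nothing if that is better.

Step 3 is a linear program. It finds the best hypothetical system that the generator's answers do not rule out. Prices then rise on the outcomes that this system needs and the generator has not supplied.

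Tuples for overlapping sets $S$ need not share any workflow. They only have to agree, on average, on outcome statistics. Part (b) shows that no procedure can improve its guarantee by trying to join such tuples together.

## 5. Selector Strength and the Value of Joint Generation

### 5.1 Concave recovery

Consider the portfolio environment with every $\psi_k$ nondecreasing and discrete concave. Let $\mathrm{Hyp}(k,r,a)$ be the number of successes in $a$ draws without replacement from $k$ items, of which $r$ are successes. With $t=\min\{s,k\}$, let $X^{k,r}_m$ be the sum of $\lfloor m/t\rfloor$ copies of $\mathrm{Hyp}(k,r,t)$ and one copy of $\mathrm{Hyp}(k,r,m\bmod t)$, all independent. Define
$$
H^k_m(r)=\mathbb E\,\psi_m(X_m^{k,r})\quad(m\ge1),\qquad H_0^k(r)=0 .
$$

**Theorem 2 (Guarantee curve for concave selectors).** *In the portfolio environment with nondecreasing concave recovery,*
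$$
\Gamma_s(v)=\min_{k,\nu,c}\ \max_{0\le m\le K}\ \big\{\mathbb E_{r\sim\nu}H^k_m(r)-mc\big\}.\tag{2}
$$
*The minimum is over $k\in[K]$, distributions $\nu$ on $\{0,\dots,k\}$ and $c\in[0,c_{\max}]$ with $\mathbb E_{r\sim\nu}\psi_k(r)-kc\ge v$.*

For each $k$, this is a linear program with $O(K)$ variables and constraints. Here $k$ is the size of the ideal portfolio and $m$ is the run size that the firm deploys.

As a check, take a perfect selector, no costs and $s$ dividing $K$. Then (2) gives $\big(1-(1-s/K)^{K/s}\big)v$. This is the classical guarantee of the greedy rule that adds $s$ sets at a time (Nemhauser et al. 1978).

In this environment, the exponential dependence on $s$ in Theorem 1(a) can be removed.

**Proposition 1 (Polynomial implementation).** *Under the assumptions of Theorem 2, a randomized procedure obtains expected net value at least $\Gamma_s(\mathrm{OPT})-\varepsilon$ whenever $\mathrm{OPT}>0$. It uses $O(sK^3/\varepsilon^2)$ pricing calls with tolerance $\varepsilon^2/(16sK^2)$, and polynomially many arithmetic operations.*

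*The same holds, with the same curve, if each execution of $g$ on task $i$ is independently correct with probability $a_{ig}$. In that case, calls must maximize the expectation of (1) to within the tolerance and reveal the probabilities of the workflows they return.*

For $s=1$, these calls ask for weighted accuracy minus a nonnegative multiple of cost, which is the form of AJW's pricing problem. AJW's stochastic algorithm uses a dual with exponentially many scenarios. It also estimates the probabilities, which we do not.

### 5.2 Plackett–Luce specialization

A Plackett–Luce selector of strength $\lambda$ has
$$
\psi_k(r)=h(r/k),\qquad h(y)=\frac{\lambda y}{1+(\lambda-1)y}.
$$
Take $c_{\max}=1$ and define
$$
\alpha_s(\lambda)=\inf_{K\ge s}\ \inf_{0<v\le1}\frac{\Gamma_s(v)}{v}.
$$
By Theorem 1, this is the largest share of optimal net value that width $s$ can guarantee for every $K$, up to an arbitrarily small additive error, with a number of calls independent of the instance.

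**Theorem 3 (Width must match selector strength).** *For every $\lambda\ge2$ and integer $s\ge1$,*
$$
\begin{aligned}
\frac12\sqrt{\frac s\lambda}\ \le\ \alpha_s(\lambda)\ &\le\ 5\sqrt{\frac s\lambda}&&\text{if } s\le\lambda,\\[2pt]
\frac{\lambda}{384\,s}\ \le\ 1-\alpha_s(\lambda)\ &\le\ \frac{2\lambda}{s}&&\text{if } s\ge\lambda .
\end{aligned}
$$

AJW show that selector strength limits how much value complementary workflows can create. Theorem 3 shows that it also sets the width needed to find that value. For small $\beta>0$, securing a share $1-\beta$ takes width $\Theta(\lambda/\beta)$.

The guarantee needs no baseline portfolio of known value, unlike AJW's multiplicative bound. The matching limits use instances with positive costs, and with thin margins when $s\ll\lambda$. In these instances, making up for weak complementarity with more executions is too expensive.

## 6. Voting and Modular Architectures

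**Proposition 2 (Majority voting).** *Let $K$ be odd, $\Sigma=\{0,1\}$ and $c_{\max}=0$. Suppose the only architecture has $K$ slots and pays $1$ if a majority is correct and $0$ otherwise. Then*
$$
\Gamma_s(1)\le\frac12+\frac1{\sqrt{2(K-s+1)}} .
$$

If a perfect committee exists, some single workflow already has accuracy above $1/2$. Yet a generator that jointly designs all but 49 members cannot guarantee more than $0.6$. Unlike Plackett–Luce selection, voting with a committee of fixed size requires almost the whole committee to be generated at once.

Next, let $F$ be a graph on $[K]$ with at least one edge. A *modular environment on $F$* has no costs and one architecture. Its payoff is $\sum_{\{a,b\}\in E(F)}u_{ab}(z_a,z_b)$, with every $u_{ab}\ge0$.

Let $f_s(F)$ be the largest $p$ for which some random partition of $[K]$ into parts of size at most $s$ keeps each edge inside a part with probability at least $p$. This is an edge version of fractional fragility (Dvořák 2016).

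**Proposition 3 (Modular systems).** *The infimum of $\Gamma_s(v)/v$, over all modular environments on $F$ and all $v$, equals $f_s(F)$.*

For a chain, $f_s$ tends to $1-1/s$ as the chain grows. For a hub that interacts with $K-1$ specialists, it equals $(s-1)/(K-1)$. Both graphs are trees, so dynamic programming solves both problems exactly over an explicit pool. With a generator, a long chain can be designed well in short segments, while the hub needs width proportional to $K$.

## 7. Conclusion

For finite outcome sets, finite menus and additive costs, we have determined the worst-case value of generating $s$ workflows at a time. Additive prices attain it, and no other criterion improves on it short of effort proportional to enumeration. Under Plackett–Luce selection, the width a firm needs grows linearly with selector strength.

These results concern the development sample and a black-box generator. In the hard instances, a workflow's name says nothing about its behavior. A method that exploits the structure of a particular class, such as similar prompts producing similar errors, may do better on that class.

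## Appendix. Proofs

### A.1 Proof of Theorem 1(a)

We use the following form of Blackwell's argument.

**Lemma 1.** *Let $e_1,\dots,e_T$ be vectors, with an inner product that gives each coordinate a positive weight. Put $A_\tau=e_1+\dots+e_\tau$ and $p_\tau=A_{\tau-1}^+/\tau$. If $\|e_\tau\|^2\le D$ and $\langle p_\tau,e_\tau\rangle\le\Delta$ for all $\tau$, where $\Delta\ge0$, then*
$$\|(A_T/T)^+\|^2\le D/T+2\Delta .$$

*Proof.* Since $(x+y)^+\le|x^++y|$ for real $x$ and $y$,
$$\|A_\tau^+\|^2\le\|A_{\tau-1}^++e_\tau\|^2\le\|A_{\tau-1}^+\|^2+2\tau\Delta+D.$$
Summing gives $\|A_T^+\|^2\le T(T+1)\Delta+TD$. ∎

Consider the run of Algorithm 1 for the architecture of an optimal deployment $(g_1^*,\dots,g_k^*)$. Let $e_\tau=\phi(B_\tau)-\chi(\mathbf g_\tau)$. Each coordinate of $e_\tau$ is at most $1$, so all prices lie in $[0,1]$.

*Face value.* Let $B^*$ be the sample blueprint that has the costs of the optimal deployment and, on each task, a point mass at its outcomes. Then $V(B^*)=\mathrm{OPT}$. The part of $\langle p_\tau,\phi(B^*)\rangle$ indexed by $S$ is the score (1) of the tuple $(g_j^*)_{j\in S}$. This exceeds the score of the returned tuple by at most $\delta$.

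Thus $B^*$ is feasible in Step 3, and $V(B_\tau)\ge\mathrm{OPT}$. Let $\bar B$ be obtained by averaging the distributions $\mu_i$ and the costs of $B_1,\dots,B_{T_0}$. By linearity $V(\bar B)\ge\mathrm{OPT}$, so
$$R_s(\bar B)\ge\Gamma_s(\mathrm{OPT}).$$

*Shortfall.* Two probability vectors are at squared Euclidean distance at most $2$, so $\|e_\tau\|^2\le M(s+2)$. Step 3 gives $\langle p_\tau,e_\tau\rangle\le M\delta=\eta^2/4$. Let $\bar\chi$ be the average supply, and let $\bar e=\phi(\bar B)-\bar\chi=A_{T_0}/T_0$. Lemma 1 gives $\|\bar e^+\|\le\eta$.

*Rounding.* If $R_s(\bar B)=0$, deploying nothing suffices. Otherwise take a best plan for $\bar B$. For each copy $b$ that it uses, choose $S_b\in\mathcal S$ containing the members used, and independently draw a uniform round $\tau_b$. Fill slot $\ell$ with member $j_\ell$ of the tuple returned for $S_{b_\ell}$ in round $\tau_{b_\ell}$.

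On task $i$, the outcomes of the drawn tuples are independent, and tuple $b$ has law $\bar\chi_{S_b,i,\cdot}$. In the plan, given type $i$, the copies restricted to the sets $S_b$ are independent with laws $\phi(\bar B)_{S_b,i,\cdot}$. The total variation distance between the two laws for $b$ is $\sum_z\bar e^+_{S_b,i,z}$. By the Cauchy–Schwarz inequality, its average over tasks is at most $|\Sigma|^{s/2}\eta$.

Total variation is subadditive over products, and payoffs lie in $[0,1]$. The expected payoff therefore falls short of the plan's by at most $K|\Sigma|^{s/2}\eta$. The expected cost of slot $\ell$ exceeds the plan's by $\bar e_{S_{b_\ell},j_\ell}\le\eta$. The total loss is at most $2K|\Sigma|^{s/2}\eta=\varepsilon$. The best deployment of the workflows received is at least as good as this random one. ∎

### A.2 Proof of Theorem 1(b)

Choose a blueprint $B$ with $V(B)\ge v$ and $R_s(B)\le\Gamma_s(v)+\varepsilon/3$. Let it have $k$ members. Put $t=\min\{s,k\}$, and let $\mathcal S$ be the family of $t$-subsets of $[k]$. Set $N=\lceil18MsT/\varepsilon\rceil$.

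*A random instance.* Draw independent types $\theta_1,\dots,\theta_n$. The class has two kinds of workflow.

- There are $k$ *hidden* workflows, with costs $c_1,\dots,c_k$. Their joint outcome on task $i$ is drawn from $\mu_{\theta_i}$.
- For each $S\in\mathcal S$ there are $N$ *decoy blocks*. Each has one workflow of cost $c_j$ for every $j\in S$. Its joint outcome on task $i$ is drawn from the $S$-marginal of $\mu_{\theta_i}$.

All these draws are independent given the types. Names are assigned by an independent uniform permutation. The class has at most $k+sMN=O(T)$ workflows. Fix the procedure's random choices, so that it is deterministic.

*Hidden workflows are rarely returned.* For $S\in\mathcal S$, let $\mathcal G_S$ consist of all decoys and the hidden workflows indexed by $S$. The *$S$-run* is the run of the procedure, for at most $T$ calls, in which every call is maximized over $\mathcal G_S$ only.

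Suppose that the true run returns a hidden workflow, and consider the first call at which it does. The answer contains at most $t$ distinct hidden workflows, so it lies in some $\mathcal G_S$. All earlier answers contain only decoys, so they lie in $\mathcal G_S$ too. Under a fixed tie-breaking order, a maximizer over $\mathcal G$ that lies in $\mathcal G_S$ is also the maximizer over $\mathcal G_S$. By induction on the calls, the $S$-run agrees with the true run up to and including this call. In particular, the $S$-run returns a hidden workflow.

The class $\mathcal G_S$ has $N+1$ blocks indexed by $S$: the $N$ decoy blocks and the hidden one. The joint distribution of names, outcomes and costs in $\mathcal G_S$ is invariant under permuting these blocks. The $S$-run depends only on the unordered set of named workflows. Each block is therefore equally likely to have a workflow returned. At most $sT$ blocks do, so this probability is at most $sT/(N+1)$. A union bound over $S$ gives
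$$
\mathbb P(\text{the true run returns a hidden workflow})\le\frac{MsT}{N+1}\le\frac{\varepsilon}{18}.\tag{3}
$$

*Decoys do no better than plans.* Fix a deployment of decoys, identified by their positions in the construction. Treating distinct blocks as distinct copies turns it into a plan of width $s$. Its task payoffs are independent and identically distributed in $[0,1]$, and its expected net value is the value of that plan. By Hoeffding's inequality and a union bound,
$$
\mathbb P\big(\text{some decoy deployment has value above }R_s(B)+\varepsilon/3\big)\le|\mathcal D|(sMN)^Ke^{-2\varepsilon^2n/9}.\tag{4}
$$

*The hidden deployment is good.* Its task payoffs are also independent and identically distributed, and its expected net value is $V(B)$. Let $\mathcal E$ be the event that its net value is at least $V(B)$. If the task payoff has variance zero, $\mathbb P(\mathcal E)=1$. Otherwise $\mathbb P(\mathcal E)\to1/2$ by the central limit theorem. So $\mathbb P(\mathcal E)\ge1/3$ for $n\ge n_0$, where $n_0$ depends only on $B$.

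Let $n$ be the least integer with $n\ge n_0$ for which the right side of (4) is at most $\varepsilon/18$. Then $n=O(\log T)$. Conditional on $\mathcal E$, we have $\mathrm{OPT}\ge v$, and the events in (3) and (4) have total probability at most $\varepsilon/3$. Net values are at most $1$, so the procedure's conditional expected value is at most
$$R_s(B)+\frac{2\varepsilon}3\le\Gamma_s(v)+\varepsilon.$$
This remains true after averaging over the procedure's random choices. Some instance in $\mathcal E$ therefore satisfies the claim. ∎

### A.3 Proof of Theorem 2

Write $X\succeq Y$ if $\mathbb Ef(X)\ge\mathbb Ef(Y)$ for every convex $f$ on the nonnegative integers. This order is preserved by adding an independent variable to both sides. Comparisons between sampling schemes like the following go back to Hoeffding (1963) and Karlin (1974). We include a proof.

**Lemma 2.** *(i) Let $\xi^1,\xi^2,\dots$ be independent and uniform over the vectors in $\{0,1\}^k$ with $r$ ones. Let $\kappa_{bj}$ be nonnegative integers with sum $m$, at most $t$ of which are nonzero for each $b$. Then $\sum_{b,j}\kappa_{bj}\xi^b_j\succeq X^{k,r}_m$.*

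*(ii) Let $r,r_1,r_2,\dots$ be independent and identically distributed on $\{0,\dots,k\}$. For any finite list of sample sizes $a_b\le k$,*
$$\sum_b\mathrm{Hyp}(k,r,a_b)\succeq\sum_b\mathrm{Hyp}(k,r_b,a_b),$$
*where the terms are independent given their parameters.*

*Proof.* Call nonnegative integer variables $X,Y$ *positively dependent* if $\mathbb P(X\ge x,Y\ge y)\ge\mathbb P(X\ge x)\mathbb P(Y\ge y)$ for all $x,y$ (Lehmann 1966). Let $\Delta$ denote the forward difference. Then
$$
f(X+Y)=f(X)+f(Y)-f(0)+\sum_{x,y\ge1}\Delta^2f(x+y-2)\,\mathbf 1\{X\ge x,\ Y\ge y\}.
$$
Hence positive dependence implies $X+Y\succeq X'+Y$, where $X'$ is an independent copy of $X$.

For (ii), the first term on the left and the sum of the others are independent given $r$, and both are stochastically increasing in $r$. Nondecreasing functions of one variable have nonnegative covariance, so the two are positively dependent. Replace the first term by an independent copy, and repeat with the remaining terms.

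For (i), call the terms with a common $b$ a *block*. We transform the sum in two stages, never increasing it in the order $\succeq$.

*Removing repetitions.* Suppose a block with support $J$ has a coefficient above one. Write it as $X+Y$, where $X=\sum_{j\in J}\xi_j$ and $Y=\sum_{j\in J}(\kappa_j-1)\xi_j$. Given $X=x$, the ones in $J$ form a uniform $x$-subset. So $Y$ is stochastically increasing in $X$, and the two are positively dependent. We may thus replace them by two independent blocks. Repeating this leaves independent hypergeometric variables whose sample sizes are at most $t$ and sum to $m$.

*Filling blocks.* Suppose two sample sizes satisfy $t>a\ge a'\ge1$. We show that they may be replaced by $a+1$ and $a'-1$. This is trivial for $r\in\{0,k\}$, so let $0<r<k$.

Take independent uniform vectors $\xi,\zeta$ with $r$ ones, and put $Y=\sum_{j\le a}\xi_j+\sum_{j\le a'-1}\zeta_j$. The old sum is distributed as $Y+\zeta_k$ and the new sum as $Y+\xi_k$. The events $\{\zeta_k>\xi_k\}$ and $\{\zeta_k<\xi_k\}$ are equally likely. It therefore suffices to show that
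$$
\mathbb E[\Delta f(Y)\mid\zeta_k>\xi_k]-\mathbb E[\Delta f(Y)\mid\zeta_k<\xi_k]\ge0.\tag{5}
$$

Take two urns, each with $r-1$ red and $k-r$ white balls, and mark one white ball in each. Draw $a$ balls from the first urn and $a'-1$ from the second. Let $U$ and $U'$ count the white balls drawn from each, and let $Q=a+a'-1-U-U'$ count all red balls drawn.

Under the first conditioning in (5), $Y$ is distributed as $Q$ plus the indicator that the first urn's marked ball is drawn. Under the second, the same holds with the second urn. So the left side of (5) equals
$$
\frac{\mathbb E[\Delta^2f(Q)\,(U-U')]}{k-r}.
$$
For $x>x'$, the outcomes $(U,U')=(x,x')$ and $(U,U')=(x',x)$ give the same $Q$. Up to a common factor, their probabilities are
$$
\binom{r-1}{a-x}\binom{r-1}{a'-1-x'}\qquad\text{and}\qquad\binom{r-1}{a-x'}\binom{r-1}{a'-1-x}.
$$
The two pairs of lower indices have the same sum, and the second pair is more spread out. By log-concavity of the binomial coefficients, the first product is at least the second. This proves (5).

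Each replacement increases the sum of the squared sample sizes. The process therefore ends, and then at most one size lies strictly between $0$ and $t$. The resulting sum is $X_m^{k,r}$. ∎

We apply the lemma to $f=-\psi_m$, extended linearly beyond $m$.

*Upper bound in (2).* Given a feasible $(k,\nu,c)$, form a blueprint with type $r\sim\nu$ and all costs equal to $c$. Let $\mu_r$ be uniform over the vectors with $r$ ones. Its face value is at least $v$. By Lemma 2(i), every plan with $m$ slots has value at most $\mathbb E_\nu H^k_m(r)-mc$.

*Lower bound in (2).* Let $B$ be a blueprint with $k$ members and $V(B)\ge v$. Let $\nu_\theta$ be the law of the number of ones under $\mu_\theta$, let $\nu$ be its average over $\theta$, and let $c$ be the average cost. Then $(k,\nu,c)$ is feasible.

For $1\le m\le K$, form a random plan that takes independent uniform sets of members from separate copies. The sizes of these sets are the sample sizes $a_b$ that define $X^{k,r}_m$. The expected cost is $mc$. Given $\theta$, the number of correct outcomes is $\sum_b\mathrm{Hyp}(k,r_b,a_b)$, with the $r_b$ drawn independently from $\nu_\theta$. By Lemma 2(ii), the expected value of this plan is at least $\mathbb E_\nu H_m^k(r)-mc$. Hence so is $R_s(B)$. The case $m=0$ follows from $R_s(B)\ge0$. ∎

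### A.4 Proof of Proposition 1

We treat stochastic execution, which includes the deterministic case. For each $k\le K$, let $t=\min\{s,k\}$. Run the price adjustment with coordinates $(i,x)$ for $x\in[t]$, each of weight $1/n$, and one cost coordinate of weight $1$.

The supply of a $t$-tuple has $\chi_{i,x}$ equal to the probability that at least $x$ of its executions are correct on task $i$. Its cost coordinate is minus its average cost.

A demand is specified by distributions $\nu_i$ on $\{0,\dots,k\}$ and a cost $c\in[0,c_{\max}]$. It has $\phi_{i,x}=\mathbb P(\mathrm{Hyp}(k,r,t)\ge x)$ with $r\sim\nu_i$, and cost coordinate $-c$. Its face value is $\frac1n\sum_i\mathbb E_{\nu_i}\psi_k(r)-kc$.

Put $\eta=\varepsilon/(2K)$. The score $\langle p_\tau,\chi\rangle/t$ is the expectation of an expression of the form (1). One call per round therefore maximizes $\langle p_\tau,\chi\rangle$ to within $\eta^2/4$. In Step 3, maximize face value subject to $\langle p_\tau,\phi\rangle\le\langle p_\tau,\chi\rangle+\eta^2/4$. This is a continuous multiple-choice knapsack problem, solvable in polynomially many operations.

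Suppose that an optimal portfolio has size $k$. Let $\nu_i$ be the law of its correct count on task $i$, and let $c$ be its average cost. The resulting demand is the average of the supplies of the $t$-subsets of its slots, so it is feasible in every round. Hence the averaged demand $((\bar\nu_i),\bar c)$ has face value at least $\mathrm{OPT}$. By Theorem 2,
$$
\max_{0\le m\le K}\Big\{\frac1n\sum_i\mathbb E_{\bar\nu_i}H_m^k(r)-m\bar c\Big\}\ge\Gamma_s(\mathrm{OPT}).\tag{6}
$$
For every $k$, Lemma 1 with $D=t+1$ gives $\|\bar e^+\|\le\eta$ after $O(s/\eta^2)$ rounds. The total number of calls is $O(sK^3/\varepsilon^2)$.

Choose $k$ and $m$ to maximize the expression in braces in (6). Draw $\lceil m/t\rceil$ rounds of the run for $k$, independently and uniformly. Deploy $\lfloor m/t\rfloor$ of their tuples in full. If one tuple remains, deploy a uniform subset of $m\bmod t$ of its entries. The expected cost is at most $m(\bar c+\eta)$.

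On task $i$, the correct counts of the full drawn tuples are independent. Given these counts, expected recovery is a $[0,1]$-valued function that is nondecreasing in each count. Change the law of one count from the average supply to the average demand. By summation by parts, this raises expected recovery by at most $\max_x\bar e^+_{i,x}$, whose average over tasks is at most $\eta$.

After all of the at most $K$ counts have been changed, expected recovery is at least $\mathbb E_{\bar\nu_i}H^k_m(r)$, by Lemma 2(ii). The total loss relative to (6) is at most $2K\eta=\varepsilon$. ∎

### A.5 Proof of Theorem 3

We use (2) throughout. Write $y=r/k$ and $W=1+(\lambda-1)y$.

*Guarantees.* Fix a feasible $(k,\nu,c)$. Call a run size $m\le k$ *proportional* if $H_m^k(r)\ge(m/k)h(r/k)$ for every $r$. Such an $m$ gives value at least $(m/k)v$ in (2). The condition is trivial for $r=0$. If $k\le s$, then $m=k$ is proportional. So assume $k>s$ and $r\ge1$.

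The size $m=s$ is proportional. Indeed, $X=\mathrm{Hyp}(k,r,s)$ is at most $r$, so monotonicity and concavity give $h(X/s)\ge h(X/k)\ge(X/r)h(r/k)$. Also $\mathbb EX/r=s/k$. This subsampling bound is due to AJW.

The size $m=1+\lfloor k(k-1)/(k+\lambda-1)\rfloor$ is also proportional. By Lemma 2(i), $H_m^k(r)\ge\mathbb E\,h(\mathrm{Bin}(m,y)/m)$. Size-biasing and Jensen's inequality give
$$
\mathbb E\,h\Big(\frac{\mathrm{Bin}(m,y)}m\Big)=\mathbb E\,\frac{\lambda my}{m+(\lambda-1)(1+\mathrm{Bin}(m-1,y))}\ge\frac{\lambda my}{\lambda+(m-1)W}.
$$
The right side is at least $(m/k)\lambda y/W$ exactly when $(k-m+1)W\ge\lambda$. This holds because $k-m+1\ge k\lambda/(k+\lambda-1)$ and $W\ge(k+\lambda-1)/k$.

Let $a=m/k$ for the larger of these two sizes. Then $a\ge s/k$. Also $a\ge(k-1)/(k+\lambda-1)$, which is equivalent to $a\ge(1-a)(k-1)/\lambda$. Multiplying the two bounds and using $k\ge2$,
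$$
a^2\ge(1-a)\frac{s}{2\lambda}.
$$
Hence $1-a\le2\lambda/s$. If $s\le\lambda$, considering the cases $a\le1/2$ and $a>1/2$ gives $a\ge\frac12\sqrt{s/\lambda}$.

*Limit for $s\le\lambda$.* Since $\alpha_s(\lambda)\le1$, we may assume $\lambda>25s$. Take
$$K=k=\big\lfloor\sqrt{s\lambda/2}\big\rfloor,\qquad r=1,\qquad c=\frac{k-s}{k^2}.$$
Then $k>s$ and $k\ge\frac25\sqrt{s\lambda}$. The face value is
$$
v=h(1/k)-kc=\frac sk-\frac{k-1}{k+\lambda-1}\ge\frac sk-\frac k\lambda\ge\frac s{2k}.
$$
We have $H^k_m(1)\le\mathbb P(X_m^{k,1}\ge1)$. For $m\le s$, this probability is $m/k$. For $m>s$, conditioning on the first block bounds it by
$$\frac sk+\Big(1-\frac sk\Big)\frac{m-s}k=\frac sk+(m-s)c.$$
In both cases $H_m^k(1)-mc\le s^2/k^2$. Therefore $\Gamma_s(v)/v\le2s/k\le5\sqrt{s/\lambda}$.

*Limit for $s\ge\lambda$.* Let $L=\lceil\lambda\rceil$. Let $K=k$ be the least multiple of $L$ that is at least $2s$, so that $k\le3s$. Take $r=k/L$, so that $y=1/L\le1/2$ and $W<2$.

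For $m\ge1$, put $Z=X^{k,r}_m/m-y$ and $\sigma^2=\mathbb EZ^2$. For $1\le a\le s$, the variance of $\mathrm{Hyp}(k,r,a)$ is
$$ay(1-y)\frac{k-a}{k-1}\ge \frac a{4L}.$$
Its third central moment is its variance times $(1-2y)(k-2a)/(k-2)$, a factor that is at most $1$. Both quantities add over independent terms. Thus $\sigma^2\ge1/(4Lm)$ and $\mathbb EZ^3\le\sigma^2/m$.

Direct calculation gives
$$
h(y+Z)=h(y)+\frac{\lambda Z}{W^2}-\frac{\lambda(\lambda-1)Z^2}{W^2\,(W+(\lambda-1)Z)}.
$$
Here $W+(\lambda-1)Z\ge1$, so the Cauchy–Schwarz inequality yields
$$
\mathbb E\,\frac{Z^2}{W+(\lambda-1)Z}\ge\frac{\sigma^4}{W\sigma^2+(\lambda-1)\mathbb EZ^3}\ge\frac{\sigma^2}{2+(\lambda-1)/m}.
$$
Using $\mathbb EZ=0$, $\lambda/L\ge2/3$ and $\lambda-1\ge\lambda/2$, we obtain
$$
h(y)-H^k_m(r)\ge\frac{\lambda(\lambda-1)}{16L(2m+\lambda-1)}\ge\frac{\lambda}{96(m+\lambda)}.
$$
The final bound also holds for $m=0$, because $h(y)\ge1/2$.

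Set $c=\lambda/(96(k+\lambda)^2)$ and $v=h(y)-kc$, so that $0<v\le1$. For every $m\ge0$,
$$
v-\big(H_m^k(r)-mc\big)\ge\frac\lambda{96}\Big[\frac1{m+\lambda}+\frac{m-k}{(k+\lambda)^2}\Big]\ge\frac{\lambda}{96(k+\lambda)}\ge\frac\lambda{384\,s}.
$$
The middle step holds because $1/x$ lies above its tangent at $k+\lambda$. Hence $\Gamma_s(v)/v\le1-\lambda/(384s)$. ∎

### A.6 Proof of Proposition 2

Write $K=2q+1$. Let $\mu_+$ and $\mu_-$ be uniform over the vectors with $q+1$ ones and $q$ ones, respectively. The blueprint with one type and law $\mu_+$ has face value $1$.

Fix a plan, and let $P_\pm$ be the joint law of the members it uses when all copies are drawn from $\mu_\pm$. Complementing every outcome exchanges $P_+$ with $P_-$ and reverses the vote. The plan's success probabilities under the two laws therefore sum to $1$. So its value is at most $\frac12+\frac12\mathrm{TV}(P_+,P_-)$.

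Consider a copy of which $a\le s$ members are used. A given pattern with $x$ ones has probabilities
$$
p_+=\binom{K-a}{q+1-x}\Big/\binom Kq,\qquad p_-=\binom{K-a}{q-x}\Big/\binom Kq .
$$
On patterns with $p_++p_->0$, define
$$
Y=\frac{p_+-p_-}{p_++p_-}=\frac{2x-a}{K+1-a}.
$$
Under the law $(p_++p_-)/2$, the count $x$ is $\mathrm{Hyp}(K+1,q+1,a)$. Its variance gives $\mathbb EY^2=a/(K(K+1-a))$. Summing over patterns,
$$
\sum\sqrt{p_+p_-}=\mathbb E\sqrt{1-Y^2}\ge1-\frac{a}{K(K+1-s)}.
$$
This affinity multiplies over independent copies, and the numbers $a$ sum to at most $K$. The affinity $\rho$ of $P_+$ and $P_-$ is therefore at least $1-1/(K+1-s)$. The standard inequality $\mathrm{TV}\le\sqrt{1-\rho^2}$ gives $\mathrm{TV}(P_+,P_-)\le\sqrt{2/(K+1-s)}$, as required. ∎

### A.7 Proof of Proposition 3

A partition into parts of size at most $s$ defines a plan: slot $j$ receives member $j$ of the copy assigned to its part. Every edge inside a part earns its full contribution to the face value, and the other edges earn at least zero. Averaging over an optimal random partition gives $R_s(B)\ge f_s(F)V(B)$ for every blueprint $B$.

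Conversely, the minimax theorem gives nonnegative edge weights $w_{ab}$ with sum $1$ such that every partition into parts of size at most $s$ keeps weight at most $f_s(F)$ inside its parts. Take $\Sigma=[K]\times[q]$ and
$$
u_{ab}\big((j,x),(j',x')\big)=w_{ab}\,\mathbf 1\{j=a,\ j'=b,\ x=x'\}.
$$
Consider the blueprint with one type and $Z_j=(j,x)$ for all $j$, where $x$ is a single uniform element of $[q]$. Its face value is $1$.

In any plan, an edge can pay only if both of its slots $\ell$ satisfy $j_\ell=\ell$. Grouping such slots by copy gives disjoint sets of size at most $s$. The edges inside these sets have total weight at most $f_s(F)$. An edge between different copies pays with probability at most $1/q$. Thus $\Gamma_s(1)\le f_s(F)+1/q$, and letting $q\to\infty$ completes the proof. ∎
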